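# When the World Model Is Wrong: The Computational Price of Maximum Likelihood in Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline maximum likelihood inverse reinforcement learning seeks the reward whose soft-optimal policy in an estimated world model best explains demonstrations from the real environment. Once the two dynamics differ, the likelihood need not be concave, even for linear rewards, and existing guarantees go through a surrogate objective. We ask how well the likelihood itself can be maximized, and answer up to absolute constants. Let $D$ be the squared Hellinger error of the model along expert trajectories, $B$ the range of the soft values, and $F^*$ the smallest attainable KL divergence from the expert. Every stationary point of the likelihood is within $O(B\sqrt{DF^*}+B^2D)$ of the global maximum, with no curvature, mixing or coverage assumption. The surrogate can lose $\Theta(B\sqrt D)$ even when $F^*=0$. Replaying the cloned expert inside the model gives a concave problem that loses only $O(\sqrt{BDF^*}+BD)$. Finally, improving this last bound by more than a constant factor is NP-hard, unless $F^*/D$ is exponentially large in $B$, a regime we leave open.

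## 1 Introduction

Inverse reinforcement learning (IRL) explains observed decisions by a reward function. When the environment cannot be queried, a common procedure first estimates a world model $\widehat P$ and then fits the reward by maximum likelihood inside it. The procedure goes back to Rust [2]. Zeng, Li, Garcia and Hong [1] developed it for offline IRL, adding a penalty for model uncertainty.

The demonstrations follow the true dynamics $P$, while the fitted policy plans in $\widehat P$. Zeng et al. split the likelihood $L$ into a tractable surrogate $\widehat L$ and a mismatch term, and discard the latter. Their guarantee loses an amount of first order in the model error. It is not clear whether this loss belongs to the surrogate or to the problem. This leads to our question:

*How much likelihood must an efficient algorithm give up because the world model is inaccurate?*

To our knowledge, the bound of [1] is the best general guarantee for this problem. Wei et al. [3] ascend the exact likelihood gradient, but do not prove that this finds a high likelihood. The recent fast rates of Schlaginhaufen and Kamgarpour [4] assume exact dynamics and positive curvature. Appendix A discusses further related work.

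**Our Contributions.** For linear rewards, Table 1 gives the answer.

| Reward estimator | Worst-case loss $\max L-L(\theta)$ | Results |
|---|---|---|
| Maximizer of the surrogate of [1] | $\Theta(B\sqrt D)$ | Proposition 1, Theorem 5(a) |
| Stationary point of $L$ | $\Theta(B\sqrt{DF^*}+B^2D)$ | Theorems 1, 5(b) |
| Best polynomial-time algorithm, if P $\ne$ NP | $\Theta(\sqrt{BDF^*}+BD)$ | Theorems 2–4 |

*Table 1. All constants are absolute. Section 6 gives the parameter ranges of the lower bounds.*

- We show that the likelihood has no bad stationary points when the model is accurate. If some reward explains the expert exactly, their worst-case loss is the square of the surrogate's.
- We show that a concave replay objective improves the bound further, replacing $B^2D$ by $BD$. A single-loop algorithm attains either guarantee.
- We prove a matching NP-hardness result. It holds with two actions, for arbitrarily small model error, and even when $P$ and the expert policy are given.

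## 2 Preliminaries and problem formulation

**Markov decision process.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. The initial distribution is $\eta$, the discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. Policies are stationary. We write $Pf(s,a)$, $\pi g(s)$ and $\eta f$ for expectations over the next state, the action and the initial state.

The expert $\pi^{\rm E}$ is an arbitrary policy. Let $d^{\rm E}$ be its normalized discounted state-action visitation measure under $P$, with support $\Omega$ and state support $\mathcal S^{\rm E}$. Put
$$\rho[f]:=\mathbb E_{(\eta,\pi^{\rm E},P)}\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\Big]=H\,\mathbb E_{d^{\rm E}}[f].$$

**Assumption 1.** The reward is $r_\theta=\phi^\top\theta$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The reward and the fixed penalty $U$ satisfy $|r_\theta|\le C_r$ on $\Theta$ and $|U|\le C_u$.

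Set $B:=2H(C_r+C_u+\log|\mathcal A|)\ge1$, which is twice the constant $C_v$ of [1].

**Soft values.** The soft values of a policy $\pi$ in the world model satisfy
$$Q^\pi_\theta=r_\theta+U+\gamma\widehat PV^\pi_\theta,\qquad V^\pi_\theta=\pi Q_\theta^\pi+\mathcal H(\pi),$$
where $\mathcal H$ is the entropy. They lie in $[-B/2,B/2]$. The optimal values and policy satisfy $V_\theta=\max_\pi V_\theta^\pi=\log\sum_ae^{Q_\theta}$ and $\pi_\theta=e^{Q_\theta-V_\theta}$. Since $V_\theta^\pi$ is affine in $\theta$, the value $V_\theta$ is convex in $\theta$.

Define the soft regret $J^\pi_\theta:=V_\theta-V^\pi_\theta$. The identity $V_\theta=\pi Q_\theta+\mathcal H(\pi)+\mathrm{KL}(\pi\|\pi_\theta)$ gives, at every state,
$$0\le J^\pi_\theta\le B,\qquad J_\theta^\pi-\gamma\pi\widehat PJ_\theta^\pi=\mathrm{KL}(\pi\|\pi_\theta).\tag{1}$$

Write $\phi(\tau):=\sum_t\gamma^t\phi(s_t,a_t)$. We use the standard gradient formulas [1, proof of Lemma 3]
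$$\nabla Q_\theta(s,a)=\mathbb E_{\pi_\theta,\widehat P}[\phi(\tau)\mid s_0=s,a_0=a],\qquad \nabla V_\theta(s)=\mathbb E_{\pi_\theta,\widehat P}[\phi(\tau)\mid s_0=s].\tag{2}$$

**Problem formulation.** For a given world model, the problem of [1] is
$$\max_{\theta\in\Theta}\ L(\theta):=\rho[\log\pi_\theta].$$
It is equivalent to minimize
$$F(\theta):=\rho[\mathrm{KL}(\pi^{\rm E}\|\pi_\theta)]=\text{const}-L(\theta).$$
Let $\theta^*$ be a minimizer and $F^*:=F(\theta^*)$. The *loss* of $\theta$ is $F(\theta)-F^*=L(\theta^*)-L(\theta)$. We call $\theta$ *stationary* if $\langle\nabla L(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$.

With $h^2(p,q):=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, we measure the errors of the model and of a policy by
$$D:=\gamma\,\rho[h^2(P,\widehat P)],\qquad G(\pi):=\rho[h^2(\pi^{\rm E},\pi)].$$
Only expert-visited pairs enter $D$. We use $h^2\le\mathrm{KL}\le\chi^2$ throughout.

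## 3 The world model and approximation guarantees

Define the mismatch functional $M(f):=\gamma\rho[(\widehat P-P)f]$. Telescoping gives $\rho[f-\gamma Pf]=\eta f$ for every state function $f$, so
$$\rho[f-\gamma\widehat Pf]=\eta f-M(f).\tag{3}$$
Taking $f=V_\theta$ recovers the decomposition of [1, Lemma 1]:
$$L(\theta)=\widehat L(\theta)+M(V_\theta),\qquad\widehat L(\theta):=\rho[r_\theta+U]-\eta V_\theta.\tag{4}$$
The surrogate $\widehat L$ is concave. The first lemma expresses exactly how far $L$ can rise above a tangent plane. The proof is in Appendix C.

**Lemma 1.** For $\theta,\theta'\in\Theta$ and $J=J^{\pi_\theta}_{\theta'}$,
$$L(\theta')-L(\theta)-\langle\nabla L(\theta),\theta'-\theta\rangle=M(J)-\eta J.$$

The mismatch now acts on a regret, and it competes with the negative term $-\eta J$. However, this regret accumulates under $(\pi_\theta,\widehat P)$, while $M$ averages under $(\pi^{\rm E},P)$. The next lemma compares the two without a bound on density ratios. The proof is in Appendix D.

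**Lemma 2.** Let $J:\mathcal S\to[0,B]$ and a policy $\pi$ satisfy $b:=J-\gamma\pi\widehat PJ\ge0$. With $G=G(\pi)$,
$$|M(J)|\le\sqrt{8BD\,\eta J}+5B\sqrt{DG}+10BD,\tag{5}$$
$$\big|\sqrt{\rho[b]}-\sqrt{\eta J}\big|\le5\sqrt{B(D+G)}.\tag{6}$$

We apply it first to the surrogate, to obtain a sharp baseline, and then to the likelihood. Both proofs are in Appendix E.

**Proposition 1.** If $D\le1$, every maximizer of $\widehat L$ on $\Theta$ has loss at most $26B\sqrt D$.

**Theorem 1 (Likelihood Landscape).** For every $\theta\in\Theta$,
$$F(\theta)-F^*\le\langle\nabla L(\theta),\theta^*-\theta\rangle+5B\sqrt{DF(\theta)}+12BD.\tag{7}$$
Consequently, every stationary point satisfies
$$\sqrt{F(\theta)}\le\sqrt{F^*}+7B\sqrt D.$$

The resulting loss bound is of no larger order than the surrogate's when $F^*$ and $B^2D$ are at most one. It is much smaller when both are small. Outside this regime, a local maximizer can be worse than the surrogate solution.

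A different concave objective does better. Let $\hat\pi$ be any estimate of the expert policy, such as one obtained by behavior cloning. Define the *replay objective*
$$\widetilde F(\theta):=\eta J_\theta^{\hat\pi}=\eta V_\theta-\eta V_\theta^{\hat\pi}.$$
By (1), $-\widetilde F$ is, up to a constant, the likelihood of demonstrations generated by running $\hat\pi$ inside the world model.

**Theorem 2 (Replay Guarantee).** The function $\widetilde F$ is convex. With $G=G(\hat\pi)$,
$$\sup_{\theta\in\Theta}\Big|\sqrt{F(\theta)}-\sqrt{\widetilde F(\theta)}\Big|\le7\sqrt{B(D+G)}.\tag{8}$$
Every minimizer $\theta$ of $\widetilde F$ on $\Theta$ therefore satisfies
$$\sqrt{F(\theta)}\le\sqrt{F^*}+14\sqrt{B(D+G)}.$$
If $\hat\pi$ is the empirical policy of $n$ independent draws from $d^{\rm E}$, defined arbitrarily at unseen states, then $\mathbb EG\le4H|\Omega|/n$.

The proof is in Appendix F. Once $G\le D$, the loss is $O(\sqrt{BDF^*}+BD)$.

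The case $F^*=0$ covers an expert who plans in the world model. If the expert plans in the real environment, $F^*$ is still small under the sampling scheme of [1]. The proof of the following consequence is in Appendix G.

**Corollary 1.** Suppose $\pi^{\rm E}$ is soft-optimal under $P$ for $r_{\theta^{\rm E}}$, with $\theta^{\rm E}\in\Theta$. Let $\widehat P$ be the empirical kernel from $N$ independent transitions at each pair of $\Omega$, and let $|U|\le B/\sqrt N$ on $\Omega$. Then
$$\mathbb E\Big[\sup_{\theta\ \text{stationary}}F(\theta)\Big]=O\Big(\frac{B^2H\,(|\mathcal S^{\rm E}|+H\log(2|\Omega|))}{N}\Big).$$

The bound of [1, Theorem 1], which does not assume an optimal expert, decays as $N^{-1/2}$.

## 4 Algorithm design

We keep the alternation of [1] between one policy improvement step and one reward step. The two trajectories compared in the reward step are chosen differently: both run inside the world model.

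> **Algorithm 1.** *Input:* $\theta_0\in\Theta$, a policy $\pi_0$, a stepsize $\alpha$, and one of the options Branch and Replay.
>
> For $k=0,\dots,K-1$:
>
> 1. **Policy Evaluation.** Compute $Q_k:=Q_{\theta_k}^{\pi_k}$.
> 2. **Policy Improvement.** Set $\pi_{k+1}(\cdot|s)\propto\exp Q_k(s,\cdot)$.
> 3. **Gradient Estimation.**
>    - *Branch:* Draw $(s,a)\sim d^{\rm E}$. Run $\pi_{k+1}$ in $\widehat P$ from $(s,a)$ to get $\tau^+$, and from $s$ to get $\tau^-$. Set $g_k=H(\phi(\tau^+)-\phi(\tau^-))$.
>    - *Replay:* Starting from $\eta$, run $\hat\pi$ in $\widehat P$ to get $\tau^+$, and $\pi_{k+1}$ in $\widehat P$ to get $\tau^-$. Set $g_k=\phi(\tau^+)-\phi(\tau^-)$.
> 4. **Reward Update.** Set $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\alpha g_k)$.
>
> *Output:* $\bar\theta$, drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.

If $\pi_{k+1}=\pi_{\theta_k}$, then by (2) the mean of $g_k$ is $\nabla L(\theta_k)$ under Branch and $-\nabla\widetilde F(\theta_k)$ under Replay. The Branch estimator is due to Wei et al. [3].

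## 5 Convergence analysis

Let $\|\phi\|\le L_r$, let $R$ be the diameter of $\Theta$, and put $\ell:=L_rR$. The following theorem is proved in Appendix H.

**Theorem 3 (Convergence Analysis).** Take $\alpha=R/(2H^2L_r\sqrt K)$ and define
$$\epsilon_K:=\frac{2H^2\ell+4H^5\ell^2}{\sqrt K}+\frac{2H^4B\ell}{K}.$$
Then
$$\sqrt{\mathbb EF(\bar\theta)}\le\sqrt{F^*+\epsilon_K}+\begin{cases}7B\sqrt D&\text{under Branch},\\ 14\sqrt{B(D+G(\hat\pi))}&\text{under Replay}.\end{cases}$$

Branch needs no estimate of the expert policy, and its number of expert samples does not depend on $|\mathcal S|$.

For an explicitly given instance with a box $\Theta$, one can take $\hat\pi=\pi^{\rm E}$, replace $g_k$ by its mean, and return the best iterate. Each step then solves linear systems. Replay thus reaches loss $O(\sqrt{BDF^*}+BD+\epsilon)$ in time polynomial in the input size, $B$, $\ell$ and $1/\epsilon$.

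## 6 Lower bounds

Fix an integer $T\ge2000$ and rational numbers $\bar D,\bar F$ with
$$0<\bar D\le1,\qquad0\le\bar F\le T\min\{1,e^{T/500}\bar D\}.\tag{9}$$
Let $\mathcal I$ be the class of instances with two actions, $C_r=1$, $C_u=0$, a box $\Theta$, $\gamma=T/(T+1)$, $D\le\bar D$ and $F^*\le\bar F$. These instances have $3T\le B\le4T$. Below, $c>0$ is an absolute constant.

**Theorem 4 (Computational Hardness).** Unless P $=$ NP, no polynomial-time algorithm finds, on every instance of $\mathcal I$, a parameter in $\Theta$ with loss at most
$$c\big(\sqrt{B\bar D\bar F}+B\bar D\big).$$
This holds even if $P$ and $\pi^{\rm E}$ are part of the input.

The proof is in Appendix I. Together with Theorem 3, it shows that Replay is optimal among efficient algorithms. It also shows that the problem, which is concave at $D=0$, is NP-hard under every positive bound on $D$, even when a perfect fit is promised.

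The other two rows of Table 1 are tight already for a scalar parameter. The proof is in Appendix J.

**Theorem 5 (Tightness).**

(a) Some instance of $\mathcal I$ has $F^*=0$ and a unique surrogate maximizer, whose loss is at least $cB\sqrt{\bar D}$.

(b) If $\bar D\le1/T$, some instance of $\mathcal I$ has a strict local maximizer of $L$ on $\Theta$ with loss at least $c(B\sqrt{\bar D\bar F}+B^2\bar D)$.

In particular, when $F^*=0$, a local maximizer can lose a factor of order $H$ more than Replay.

## 7 Conclusion

An inaccurate world model makes maximum likelihood IRL computationally hard, and the loss it forces is of order $\sqrt{BDF^*}+BD$. Discarding the mismatch term can cost much more. For accurate models and well-fitting rewards, following the exact gradient removes most of this extra loss. Replaying the expert in the model attains the optimum up to a constant. It remains open whether an efficient algorithm can attain it from a number of demonstrations independent of $|\mathcal S|$, without being given an accurate clone.

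# Appendix

## Limitations

The results concern linear rewards and the population likelihood, and Theorem 3 assumes exact policy evaluation. The lower bounds are worst-case statements in the range (9), so well-conditioned instances may behave better. The local maximizers in Theorem 5(b) lie on the boundary of $\Theta$. We report no experiments.

## A Related work

**Likelihood-based IRL.** The formulation, the decomposition (4) and the alternating scheme come from [1], and Appendix H adapts its policy tracking argument. Exact likelihood gradients under a subjective model appear in [3, 5]. The performance bound of [3] takes the achieved likelihood as an input, whereas we bound that likelihood. For exact dynamics, [4] proves $1/n$ rates for the min-max estimator and shows that the empirical likelihood can be non-concave.

**Mismatch and misspecification.** Viano et al. [6] bound the return lost under dynamics mismatch. Van der Laan et al. [7] develop semiparametric inference for normalized rewards. Neither addresses the complexity of maximizing the likelihood over a constrained reward class. Computational barriers for misspecified autoregressive models are studied in [14].

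**Techniques.** Simulating an estimated expert policy is an established idea [8, 9]. What is new here is the bound (8) and its computational optimality. Lemma 3 is a version of the mean-to-variance inequality of [11]. Total variance arguments go back to [10] and were combined with Hellinger distances in [12, 13]. Lemma 2 builds on these ideas. It keeps the two errors separate, so that the policy error enters (5) only through the product $DG$, which is what Theorem 1 needs.

## B Auxiliary lemmas

**Lemma 3.** For distributions $p,q$ and a function $f$ with values in $[0,1]$,
$$|pf-qf|\le2h(p,q)\sqrt{\mathrm{Var}_qf}+h^2(p,q).$$

*Proof.* Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and sum against $f-qf$. Use Cauchy–Schwarz on the first term and $|f-qf|\le1$ on the second. ∎

**Lemma 4.** If $\min_iq_i\ge e^{-B}$, then for all distributions $p,p'$,
$$\big|\sqrt{\mathrm{KL}(p\|q)}-\sqrt{\mathrm{KL}(p'\|q)}\big|\le\sqrt{2+B}\,h(p,p').$$

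*Proof.* Let $\varphi(x)=x\log x-x+1$ and $g(u)=\sqrt{\varphi(u^2)}$. Then $\sqrt{\mathrm{KL}(p\|q)}=\|g(\sqrt{p/q})\|_{L^2(q)}$. For $x=u^2\notin\{0,1\}$ we have $g'(u)^2=x\log^2x/\varphi(x)$.

The function $2\varphi(x)-x\log^2x$ has derivative $-\log^2x$ and vanishes at $1$. Hence $g'^2\le2$ for $x<1$. For $x>1$,
$$(2+\log x)\varphi(x)-x\log^2x=(x+1)\log x-2(x-1)\ge0.$$
So $g$ is $\sqrt{2+B}$-Lipschitz on $[0,e^{B/2}]$. The triangle inequality in $L^2(q)$ finishes the proof. ∎

A two-coloring *splits* a triple if the triple receives both colors. We use the following weakening of the $19/20+\epsilon$ hardness theorem for satisfiable E3-Set Splitting.

**Lemma 5** (Guruswami [15]). Given a collection of three-element sets, it is NP-hard to distinguish the case that some two-coloring splits all of them from the case that every two-coloring splits at most a fraction $0.97$.

## C Proof of Lemma 1

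The map $\theta'\mapsto V^{\pi_\theta}_{\theta'}$ is affine. It equals $V_\theta$ at $\theta$, and its gradient is $\nabla V_\theta$ by (2). Therefore
$$V_{\theta'}-V_\theta-\langle\nabla V_\theta,\theta'-\theta\rangle=V_{\theta'}-V_{\theta'}^{\pi_\theta}=J.$$
By (4), $L$ is an affine function of $\theta$ plus the linear functional $M-\eta$ applied to $V_\theta$. Applying this functional to the display proves the lemma. ∎

## D Proof of Lemma 2

After dividing $J$ by $B$, we may assume $B=1$. Define
$$j=\gamma\widehat PJ,\qquad v_1=\gamma\rho[\mathrm{Var}_{\widehat P}J],\qquad v_2=\rho[\mathrm{Var}_\pi j],\qquad M'(g)=\rho[(\pi-\pi^{\rm E})g].$$
Lemma 3 and Cauchy–Schwarz give
$$|M(J)|\le2\sqrt{Dv_1}+D,\qquad|M'(j)|\le2\sqrt{Gv_2}+G.\tag{10}$$

To bound the variances, let $\psi(x)=2x-x^2$. This is an increasing, 2-Lipschitz map of $[0,1]$ to itself. It satisfies $\gamma\psi(x)\le\psi(\gamma x)$ and $\mathbb E\psi(X)=\psi(\mathbb EX)-\mathrm{Var}X$. Since $\pi j\le J$, we obtain
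$$\gamma\mathrm{Var}_{\widehat P}J\le\psi(j)-\gamma\widehat P\psi(J),\qquad\mathrm{Var}_\pi j\le\psi(J)-\pi\psi(j).$$
Apply $\rho$ to both inequalities and add. Using $\rho[\psi(j)]=\rho[\pi^{\rm E}\psi(j)]$ and (3),
$$\begin{aligned}v_1+v_2&\le\eta\psi(J)-M(\psi(J))-M'(\psi(j))\\&\le2\eta J+4\sqrt{Dv_1}+D+4\sqrt{Gv_2}+G.\end{aligned}$$
The second line follows as in (10), because $\psi$ multiplies variances by at most four. Completing the squares gives
$$(\sqrt{v_1}-2\sqrt D)^2+(\sqrt{v_2}-2\sqrt G)^2\le Z^2:=2\eta J+5(D+G).\tag{11}$$
By (10) and (11),
$$|M(J)|\le5D+2\sqrt D\,Z\le\sqrt{8D\,\eta J}+2\sqrt{5DG}+(5+2\sqrt5)D,$$
which proves (5).

For (6), put $E=D+G$. By (3), $\rho[b]=\eta J-M(J)-M'(j)$. Then (10), (11) and Cauchy–Schwarz give
$$|\rho[b]-\eta J|\le5E+2\sqrt E\,Z\le10E+3\sqrt{E\,\eta J}.$$
Let $u=|\sqrt{\rho[b]}-\sqrt{\eta J}|$. The left side is at least $u\max\{u,\sqrt{\eta J}\}\ge\frac25u^2+\frac35u\sqrt{\eta J}$. This forces $u\le5\sqrt E$. ∎

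## E Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Put $J=V_\theta+H(C_r+C_u)$, which lies in $[0,B]$. Since $V_\theta\ge Q_\theta$, we have $J\ge\gamma\widehat PJ$ at every state-action pair. Apply (5) with $\pi=\pi^{\rm E}$, so that $G=0$. Because $M$ vanishes on constants,
$$|L(\theta)-\widehat L(\theta)|=|M(J)|\le3B\sqrt D+10BD\le13B\sqrt D.$$
Using this at $\theta^*$ and at the surrogate maximizer proves the claim. ∎

**Theorem 1.** Let $J=J_{\theta^*}^{\pi_\theta}$. By (1), Lemma 2 applies with $\pi=\pi_\theta$, and $G(\pi_\theta)\le F(\theta)$. Since $\sqrt{8BD\,\eta J}\le\eta J+2BD$, inequality (5) gives
$$M(J)-\eta J\le5B\sqrt{DF(\theta)}+12BD.$$
Lemma 1 now gives (7).

For nonnegative $f,a,x$, completing the square shows that
$$f\le a+5x\sqrt f+12x^2\quad\Longrightarrow\quad\sqrt f\le\tfrac52x+\sqrt{a+\tfrac{73}4x^2}\le\sqrt a+7x.\tag{12}$$
At a stationary point, the inner product in (7) is nonpositive. Apply (12) with $x=B\sqrt D$, noting that $BD\le x^2$. ∎

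## F Proof of Theorem 2

The function $\widetilde F$ is a convex function minus an affine one, so it is convex. Let $F_1(\theta)=\rho[\mathrm{KL}(\hat\pi\|\pi_\theta)]$. By (1) and (6), applied to $J^{\hat\pi}_\theta$,
$$\big|\sqrt{F_1}-\sqrt{\widetilde F}\big|\le5\sqrt{B(D+G)}.$$
We have $\pi_\theta=e^{Q_\theta-V_\theta}\ge e^{-B}$. Lemma 4 at each state and the triangle inequality in $L^2(\rho)$ give
$$\big|\sqrt{F_1}-\sqrt F\big|\le\sqrt{(2+B)G}\le2\sqrt{BG}.$$
Adding proves (8). Applying (8) at the minimizer of $\widetilde F$ and at $\theta^*$ gives the second claim.

Let $\hat d$ be the empirical state-action distribution. The quantity $\sqrt{G/H}$ is the Hellinger distance between $d^{\rm E}(s,a)$ and $d^{\rm E}(s)\hat\pi(a|s)$. The distance from the latter to $\hat d$ equals the distance between the state marginals, which is at most $h(d^{\rm E},\hat d)$. Hence $G\le4Hh^2(d^{\rm E},\hat d)$. Finally, $\mathbb E\chi^2(\hat d\|d^{\rm E})=(|\Omega|-1)/n$. ∎

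## G Proof of Corollary 1

The expert gives every action positive probability, so $\Omega=\mathcal S^{\rm E}\times\mathcal A$. Neither $P$ nor $\widehat P$ leaves $\mathcal S^{\rm E}$, and we restrict to these states.

Let $V^{\rm E},Q^{\rm E}$ be the expert's soft values under $P$. Put $\xi=U+\gamma(\widehat P-P)V^{\rm E}$ and $\beta=\max_\Omega|\xi|$. Then $V^{\rm E},Q^{\rm E}$ solve the soft Bellman equation in $\widehat P$ for the total reward $r_{\theta^{\rm E}}+U-\xi$. It follows that
$$W:=V^{\rm E}-V_{\theta^{\rm E}}+H\beta,\qquad x:=Q^{\rm E}-Q_{\theta^{\rm E}}+H\beta=\beta-\xi+\gamma\widehat PW$$
both lie in $[0,2H\beta]$. Moreover $\pi_{\theta^{\rm E}}(a|s)=\pi^{\rm E}(a|s)e^{W(s)-x(s,a)}$, so $\pi^{\rm E}[e^{-x}]=e^{-W}$.

Let $\omega(u)=u-1+e^{-u}$. It is convex, with $\omega(0)=0$ and $0\le\omega'(u)\le u$ for $u\ge0$. Since $0\le\beta-\xi\le2\beta$,
$$\mathrm{KL}(\pi^{\rm E}\|\pi_{\theta^{\rm E}})=\pi^{\rm E}\omega(x)-\omega(W)\le4H\beta^2+\gamma\pi^{\rm E}\widehat P\omega(W)-\omega(W).$$
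Taking the discounted sum along $(\eta,\pi^{\rm E},\widehat P)$ gives $\widetilde F(\theta^{\rm E})\le4H^2\beta^2$ for $\hat\pi=\pi^{\rm E}$. By (8) and Theorem 1, every stationary point satisfies
$$\sqrt{F(\theta)}\le2H\beta+14B\sqrt D.$$
The $\chi^2$ calculation of Appendix F gives $\mathbb ED\le H|\mathcal S^{\rm E}|/N$. Since $V^{\rm E}$ does not depend on the data, Hoeffding's inequality and a union bound give $\mathbb E\beta^2=O(B^2\log(2|\Omega|)/N)$. ∎

## H Proof of Theorem 3

### H.1 Convergence of the policy estimates

Let $\Delta_k=\|Q_k-Q_{\theta_k}\|_\infty$, so that $\Delta_0\le B$. Put $W=\log\sum_ae^{Q_k}$. Then $W\ge V_{\theta_k}^{\pi_k}$, and therefore
$$W=\pi_{k+1}Q_k+\mathcal H(\pi_{k+1})\le\pi_{k+1}(r_{\theta_k}+U+\gamma\widehat PW)+\mathcal H(\pi_{k+1}).$$
Iterating gives $W\le V_{\theta_k}^{\pi_{k+1}}\le V_{\theta_k}\le W+\Delta_k$. Hence $\|Q_{\theta_k}^{\pi_{k+1}}-Q_{\theta_k}\|_\infty\le\gamma\Delta_k$.

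Both $Q^\pi_\theta$ and $Q_\theta$ are $HL_r$-Lipschitz in $\theta$. Under either option $\|g_k\|\le2H^2L_r$, so $\|\theta_{k+1}-\theta_k\|\le R/\sqrt K$. Thus $\Delta_{k+1}\le\gamma\Delta_k+2H\ell/\sqrt K$, and
$$\frac1K\sum_{k<K}\Delta_k\le\frac{HB}K+\frac{2H^2\ell}{\sqrt K}.\tag{13}$$

### H.2 Convergence of the reward estimates

Let $\Lambda=L$ under Branch and $\Lambda=-\widetilde F$ under Replay. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. From a common start, the laws of $(s_t,a_t)$ under $\pi_{k+1}$ and $\pi_{\theta_k}$ therefore differ by at most $(t+1)\Delta_k$ in $\ell_1$. By (2), the conditional mean of $g_k$ is within $2H^3L_r\Delta_k$ of $\nabla\Lambda(\theta_k)$.

Projection is nonexpansive, so
$$2\alpha\langle g_k,\theta^*-\theta_k\rangle\le\|\theta_k-\theta^*\|^2-\|\theta_{k+1}-\theta^*\|^2+\alpha^2\|g_k\|^2.$$
Summing over $k$, taking expectations and using (13) gives
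$$\mathbb E\langle\nabla\Lambda(\bar\theta),\theta^*-\bar\theta\rangle\le\frac{2H^2\ell}{\sqrt K}+2H^3\ell\Big(\frac{HB}K+\frac{2H^2\ell}{\sqrt K}\Big)=\epsilon_K.$$

Under Branch, take expectations in (7), use Jensen's inequality, and apply (12) with $a=F^*+\epsilon_K$.

Under Replay, convexity gives $\mathbb E\widetilde F(\bar\theta)\le\widetilde F(\theta^*)+\epsilon_K$. With $z=7\sqrt{B(D+G(\hat\pi))}$, inequality (8) and Minkowski's inequality give
$$\sqrt{\mathbb EF(\bar\theta)}\le\sqrt{(\sqrt{F^*}+z)^2+\epsilon_K}+z\le\sqrt{F^*+\epsilon_K}+2z.\qquad∎$$

## I Proof of Theorem 4

**Conventions for Appendices I and J.** We subtract $H\log2$ from $V_\theta$ and $\gamma H\log2$ from $Q_\theta$. Policies are unchanged, and now
$$Q=r+\gamma\widehat PV,\qquad V=\log\Big(\tfrac12\sum_ae^{Q}\Big).$$
A *sink of rate $u$* is an absorbing state where both actions pay $u$ and the expert is uniform. It contributes nothing to $F$. Unspecified rewards are zero, so an action that enters such a sink has $Q=\gamma Hu=Tu$. Unassigned initial or transition probability goes to a sink of rate zero. If the two $Q$-values at a state differ by $2z$, a uniform expert has KL divergence $\log\cosh z$ there.

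**Construction.** Put $p=\max\{\bar D,\bar F/T\}\le1$. Choose a rational $\delta$ between $\frac12\sqrt{\bar D/p}$ and $\sqrt{\bar D/p}$, taking $\delta=1$ if $p=\bar D$. By (9), $\delta\ge\frac12e^{-T/1000}\ge e^{-T/350}$.

Given triples on $\{1,\dots,m\}$, let $\mathcal E$ be the multiset containing the three pairs of each triple. Let $\Theta=\{1\}\times[0,1]^m$, where the fixed coordinate supplies constant rewards. The actions are $+$ and $-$, and the expert is uniform everywhere. Apart from sinks, the states are as follows.

- For each pair $(i,j)$ in $\mathcal E$ there is a state whose actions $\pm$ enter sinks of rates $\pm(\theta_i-\theta_j)$.
- There is a reference state whose actions $\pm$ enter sinks of rates $\pm1$.
- The root has initial probability $p$. Under $\widehat P$, action $+$ leads with probability $1/2$ to a uniformly chosen pair state, and action $-$ leads with probability $1/3$ to the reference state.

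Under $P$, the two probabilities at the root are multiplied by $1-\delta$. All transitions from other states agree. The $\chi^2$ divergences at the root are $\delta^2$ and $\delta^2/2$, so $D\le p\delta^2\le\bar D$. The instance is rational and has polynomial size.

**The likelihood.** Define
$$y(\theta)=\frac{\gamma}{4|\mathcal E|}\sum_{(i,j)\in\mathcal E}\log\cosh\big(T(\theta_i-\theta_j)\big),\qquad y^*=\frac\gamma6\log\cosh T\in\Big[\frac T7,\frac T6\Big].$$
The $Q$-values at the root are $2y(\theta)$ and $2y^*$. Adding the contributions of the root, the pair states and the reference state gives $F(\theta)=p\,\Phi(y(\theta))$, where
$$\begin{aligned}\Phi(y)&=\log\cosh(y^*-y)+(1-\delta)(y+y^*)\\&=\text{const}-\delta y+\log\big(1+e^{-2(y^*-y)}\big).\end{aligned}$$
The function $y(\theta)$ is convex, so it is maximized at a vertex of $\Theta$, that is, at a two-coloring. A split triple has exactly two bichromatic pairs, and an unsplit triple has none. The range of $y$ is therefore $[0,\nu y^*]$, where $\nu$ is the largest fraction of triples that can be split.

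**The reduction.** Suppose $\nu=1$. Then $F^*\le p\Phi(y^*)\le p(1-\delta)T\le\bar F$, so the instance belongs to $\mathcal I$. The value $0.99y^*$ is attained. Hence any $\theta$ with $y(\theta)\le0.98y^*$ has loss at least
$$p\big(0.01\,\delta y^*-e^{-0.02y^*}\big)\ge0.005\,p\delta y^*\ge\frac{T\sqrt{p\bar D}}{2800}=\frac{\max\{T\bar D,\sqrt{T\bar D\bar F}\}}{2800}.$$
The first inequality uses $y^*\ge200$ and $e^{-0.02y^*}\le e^{-T/350}\le\delta$. For a small enough absolute constant $c$, an algorithm as in the theorem must therefore output $\theta$ with $y(\theta)>0.98y^*$.

If $\nu\le0.97$, then $y\le0.97y^*$ throughout $\Theta$. We can thus run the algorithm for its polynomial time bound, reject if it gives no point of $\Theta$, and otherwise evaluate $y/y^*$ at its output to accuracy $0.001$. This distinguishes the two cases of Lemma 5. ∎

## J Proof of Theorem 5

### J.1 The surrogate

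Let $\delta=\sqrt{\bar D}$ and $\Theta=[-\frac12,\frac12]$. From the initial state, either action leads to one of two absorbing states $z_\pm$. The probabilities are $1/2$ under $\widehat P$ and $(1\pm\delta)/2$ under $P$. At $z_\pm$, action $a\in\{-1,1\}$ pays $\theta(\pm1+\sqrt\delta\,a)$. The expert is uniform, so $F^*=F(0)=0$, and $D\le\delta^2=\bar D$.

We have $V_\theta(z_\pm)=H(\pm\theta+\log\cosh(\sqrt\delta\,\theta))$. Hence
$$F(\theta)=T\log\cosh(\sqrt\delta\,\theta),\qquad M(V_\theta)=-T\delta\theta.$$
By (4), $\widehat L'(\theta)=T(\delta-\sqrt\delta\tanh(\sqrt\delta\,\theta))\ge T\delta/2$ on $\Theta$. The unique maximizer is $\theta=1/2$, and its loss is $T\log\cosh(\sqrt\delta/2)\ge T\sqrt{\bar D}/10$. ∎

### J.2 Local maximizers

Let $\Theta=[0,1]$. Both cases below use states $y_1,y_2$ with actions *stay* and *exit*. Staying leads to $(y_1,y_2)$ with probabilities $(\frac12,\frac12)$ under $\widehat P$ and $q=(\frac12-\delta,\frac12+\delta)$ under $P$. The $\chi^2$ divergence is $4\delta^2$. Exiting from $y_i$ enters a sink of rate $e_i(\theta)/T$, where $e_i(0)=0$.

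Let $w$ be the $Q$-value of staying. Put $u_i=e_i-w$ and $a_i=\log\frac{1+e^{u_i}}2\ge-\log2$. Since $V(y_i)=w+a_i$, the Bellman equation becomes
$$w=\tfrac T2(a_1+a_2).\tag{14}$$
At $\theta=0$ we have $w=u_i=a_i=0$. Differentiating there, with bars denoting averages over $i$, gives
$$a_i'=\tfrac12u_i',\qquad\bar u'=\frac{\bar e'}{1+T/2},\qquad w'=\tfrac T2\bar u',\qquad u_2'-u_1'=e_2'-e_1'.\tag{15}$$
In both cases we show that $F'(0)>0$, which makes $0$ a strict local maximizer of $L$ on $\Theta$.

**Case 1: $\bar F\le T^2\bar D$.** Take
$$e_1=-T\theta,\qquad e_2=-\tfrac45T\theta,\qquad\delta=\frac{15}T,\qquad p=\frac{T\bar D}{900}\le1.$$
Start at $y_i$ with probability $pq_i$. Let the expert be $\pi_\theta$ at $\theta=1$, so that $F^*=0$. By (14), $w\ge-T\log2$. Hence $u_i(1)\le-T/10$, and the expert's exit probabilities satisfy $\varepsilon_i\le e^{-T/10}$.

The discounted occupancy of $y_i$ is $\mu q_i$, where
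$$\mu=\frac p{1-\gamma+\gamma\sum_iq_i\varepsilon_i}\in\big[pT/2,\ p(T+1)\big].$$
Thus $D\le4\gamma\mu\delta^2\le900p/T=\bar D$.

By (15), $|u_i'|\le T$ and $\sum_iq_iu_i'=\bar u'+\delta T/5\ge-1.8+3$. Therefore
$$F'(0)=\mu\sum_iq_i(\tfrac12-\varepsilon_i)u_i'\ge\mu\,(0.6-Te^{-T/10})>0.$$
The policy at $\theta=0$ is uniform, so its loss is at least $\mu/2\ge T^2\bar D/3600$. This suffices, since $T\sqrt{\bar D\bar F}\le T^2\bar D$ in this case.

**Case 2: $\bar F>T^2\bar D$.** Take
$$e_1=-T\theta,\qquad e_2=0,\qquad\lambda=\frac T4\sqrt{\bar D/\bar F},\qquad\delta=\frac{4\lambda}T,\qquad p=\frac{\bar F}{4T}.$$
By (9) and the case assumption, $e^{-T/4}\le\lambda<1/4$. Add a root with initial probability $p$. Staying at the root has the same transitions as staying at $y_i$. Exiting enters a sink of rate $\frac12-\lambda\theta$, and so has $Q$-value $e_0=T(\frac12-\lambda\theta)$. The expert always stays.

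The occupancies of the root and of $y_i$ are $p$ and $pTq_i$. Thus $D\le4pT\delta^2=\bar D$. Using (14),
$$\begin{aligned}F/p&=\log(1+e^{e_0-w})+T\sum_iq_i(a_i+\log2)\\&=e_0+\log(1+e^{w-e_0})+4\lambda(a_2-a_1)+T\log2.\end{aligned}$$
In particular, $F^*\le F(0)\le2pT\le\bar F$.

At $\theta=0$, (15) gives $a_2'-a_1'=T/2$ and $w'\ge-T/2$. Hence
$$F'(0)/p\ge-T\lambda-Te^{-T/2}+2T\lambda>0.$$

At $\theta=1$, all rewards reachable after staying are nonpositive, so $w\le0$. By (14), $a_2-a_1\le-2a_1\le2\log2$. Also $e_0\ge T/4$. Therefore
$$F(0)-F(1)\ge p\big(T\lambda-e^{-T/4}-8\lambda\log2\big)\ge\frac{pT\lambda}2=\frac{T\sqrt{\bar D\bar F}}{32}.$$
This suffices, since $T^2\bar D<T\sqrt{\bar D\bar F}$ in this case. ∎
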